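\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Element-based Formation Control with Smooth Outlines: Recovery from Macroscopic Position Errors, Uniformly over All Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Element-based formation control moves a team of agents down the gradient of an elastic energy on a simplicial mesh. Its rotation-invariant version needs no compass and no communication, but comes with a local guarantee whose neighborhood and rate depend on the mesh. We give a polynomial energy, depending only on the dimension $d\ge2$, that removes this dependence. Let the desired formation cover a bounded connected region with $C^1$ or nearly flat Lipschitz boundary. Weight each element by its volume inside the region, and give each agent the inverse of its share of that volume as gain. Then every configuration whose volume-weighted root-mean-square position error is below a fixed threshold converges to the desired shape exponentially, with no overshoot in that error. The threshold and the rate depend on the region, but not on the number of agents or the shapes of the elements. The initial error may thus span arbitrarily many inter-agent spacings, with collapsed and inverted elements. No law that only enforces the lengths of the mesh edges has this property. After the volume is reweighted by one bounded density, also independent of the mesh, convergence is global if leaders cover a prescribed ball, and almost global without leaders if one element contains that ball. The proofs rest on a G{\aa}rding inequality that holds up to the free boundary for strains of any size.
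\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ormation} control aims to bring a team of agents into a prescribed shape by local sensing \cite{oh}. For a swarm, a convergence guarantee is useful only if it survives as the team grows. The tolerated error should be a fixed fraction of the size of the formation, and the transient should not be spoiled by a few badly placed neighbors. Linear displacement-based laws tolerate errors of any size, but they require a common orientation.

Without a common orientation, the standard tools are gradient laws based on distances \cite{krick} or on local rigid fits \cite{aranda,sakurama}, whose guarantees on general graphs are local. Global and almost global results use additional structure. In the plane, complex Laplacians give similar formations \cite{lin}, and distance-based laws on triangulated Laman graphs give the correct edge lengths, up to flips \cite{chen}. Recent planar laws on trees give the exact shape by exchanging scalars between neighbors \cite{zhao,bautista}. In three dimensions, the laws of \cite{liu,mirza} arrange the agents in a directed cascade. None of these works gives a transient bound that is uniform over all triangulations of a given region.

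Cao and Xie \cite{cao} recently proposed to treat a formation as an elastic body made of simplices, with an energy that depends on the deformation gradient of each simplex. They prove local convergence for a rotation-invariant energy. Their simulations suggest that its rate is much less sensitive to the desired configuration than that of edge-based laws, and they leave a rigorous analysis of this effect open. Their viewpoint raises a stronger question: \emph{if the formation is an elastic body, can its region of attraction and its rate be properties of the body alone, whatever the mesh?}

The difficulty is that a small position error says nothing about strain. On a fine mesh, a displacement of one percent of the diameter can tangle every neighborhood, so linearization is of no use. The classical local uniqueness theorems of finite elasticity assume uniformly small strains \cite{john,spector}; see \cite{rosakis,garding} for recent results on classical equilibria and on small data. Moreover, a leaderless formation has a free boundary, where defects can concentrate on arbitrarily small scales \cite{ball}.

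We answer the question affirmatively for a new energy within the framework of \cite{cao}. The contributions are as follows.
\begin{enumerate}
\item For a $C^1$ or nearly flat outline, volume weights and inverse-volume gains, we prove a region of attraction in root-mean-square position error and an exponential rate that are the same for all meshes (Theorem~\ref{thm:main}). All elements use the same energy. There are no leaders, no ordering of the agents, and no condition on mesh quality.
\item For any bounded connected outline and any ball inside it, we construct one bounded positive stiffness density that serves all meshes (Theorem~\ref{thm:global}). It gives global convergence at a uniform rate when leaders cover the ball, and almost global convergence without leaders when one element contains the ball. For the outlines of the first result, the density is also bounded away from zero.
\item We show that the first result is impossible for laws that only enforce edge lengths, and that constant density does not in general give almost global convergence (Propositions~\ref{prop:pleat} and~\ref{prop:ring}).
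\end{enumerate}
The main tool is Lemma~\ref{lem:garding}, a G{\aa}rding inequality with no boundary condition and no smallness assumption.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:design} gives the controller. Section~\ref{sec:theory} contains the analysis and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\emph{Notations:} $|\cdot|$ denotes the Euclidean norm, the Frobenius norm, or the volume of a set, and $\langle\cdot,\cdot\rangle$ is the Frobenius product. We write $\sym G=(G+G^\top)/2$, and $\cof F$ for the derivative of $\det F$. The sum of the principal $k\times k$ minors of $G$ is $s_k(G)$, so $2s_2(G)=(\tr G)^2-\tr(G^2)$. The $L^2$ norm is $\|\cdot\|$. The positive constants $c$ and $C$ may change from line to line and never depend on the mesh or the configuration.

\section{Problem Formulation}\label{sec:problem}
Consider $N$ agents $\dot p_i=u_i$ in $\R^d$, $d\ge2$, with reference positions $q_i$. The target set is
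\[
\M=\{p\in\R^{dN}\mid p_i=Rq_i+b\ \ \forall i,\ R\in\SO(d),\ b\in\R^d\}.
\]
The \emph{outline} of the formation is a bounded connected open set $\Omega\subset\R^d$. It may have holes.

\begin{assumption}[Mesh]\label{ass:mesh}
The $q_i$ are the vertices of a finite set $\E$ of nondegenerate closed $d$-simplices, called elements. Any two elements are disjoint or meet in a common face. The elements cover $\Omega$, and each meets $\Omega$ and has diameter at most $\diam\Omega$.
\end{assumption}

We call such an $\E$ a \emph{mesh of $\Omega$}. Every triangulation of a polyhedral outline is a mesh. No bound is placed on aspect ratios, relative sizes or vertex degrees.

A bounded open set is \emph{nearly flat} if near each boundary point it coincides, in suitably rotated coordinates, with the region above the graph of an $\eta$-Lipschitz function on $\R^{d-1}$. Here $\eta=\eta(d)>0$ is fixed in Lemma~\ref{lem:garding}. Bounded $C^1$ domains are nearly flat, and so are polygons whose angles are all close enough to $\pi$.

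\begin{assumption}[Outline]\label{ass:flat}
$\Omega$ is nearly flat.
\end{assumption}

Given a bounded measurable density $\varrho>0$ on $\Omega$, define the element weights, the agent masses, and the formation error by
\begin{equation}\label{eq:weights}
w_e=\int_{e\cap\Omega}\varrho,\qquad
m_i=\frac1{d+1}\sum_{e\ni q_i}w_e,\qquad
\|v\|_m^2=\sum_i m_i|v_i|^2,\qquad
\Delta(p)=\min_{y\in\M}\|p-y\|_m .
\end{equation}
For $\varrho=1$, the quantity $\Delta/|\Omega|^{1/2}$ is the volume-weighted root-mean-square position error after the best rigid alignment. If in addition $\E$ triangulates $\overline\Omega$, the $w_e$ are exactly the volume weights of \cite{cao}. The objective is a coordinate-free law that drives $\Delta$ to zero with guarantees that do not involve $\E$.

\section{Element-based Controller Design}\label{sec:design}
\subsection{Discrete Deformation Gradient}
We identify $v\in\R^{dN}$ with the continuous function that is affine on each element and equals $v_i$ at $q_i$. Its restriction to $\Omega$ lies in $W^{1,\infty}(\Omega;\R^d)$. Thus $q$ is the identity map, and the deformation gradient $F_e$ of \cite{cao} is the value of $\nabla p$ on $e$.

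For $x\in e$ and a vertex $q_i$ of $e$, we have $|v(x)|^2\le\sum_{q_j\in e}|v_j|^2$ and $|v_i|\le|v(x)|+|\nabla v|\diam\Omega$. Integration gives, on every mesh,
\begin{equation}\label{eq:norms}
\frac1{d+1}\int_\Omega\varrho|v|^2\le\|v\|_m^2\le C\int_\Omega\varrho\,(|v|^2+|\nabla v|^2).
\end{equation}

\subsection{Controller Design}
For an even integer $n>d$, define the energy density and its stress $P=\partial\Psi/\partial F$ by
\begin{align}
\Psi(F)&=\frac3n\tr\big[(F^\top F)^{n/2}\big]-\frac12|F|^2-2\det F+2+\frac d2-\frac{3d}n,\label{eq:psi}\\
P(F)&=3F(F^\top F)^{n/2-1}-F-2\cof F.\notag
\end{align}
Throughout, $n$ is any fixed even integer above a threshold $n_0(d)$, chosen so that Lemmas~\ref{lem:psi} and~\ref{lem:garding} hold. With $V(p)=\sum_e w_e\Psi(F_e)$, the control law is
\begin{equation}\label{eq:law}
u_i=-\frac1{m_i}\nabla_{p_i}V(p)=-\frac1{m_i}\sum_{e\ni q_i}w_eP(F_e)\,g_{e,i},
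\end{equation}
where $g_{e,i}$ is the gradient of the barycentric coordinate of $q_i$ in $e$.

If $\sigma_1,\dots,\sigma_d\ge0$ are the singular values of $I+G$, put
\[
\Phi(G)=\langle P(I+G),G\rangle,\qquad
\D(G)=|G|^2+\sum_{i=1}^d(\sigma_i^{n-1}-1)(\sigma_i-1).
\]
The analysis uses the following identity, which is exact on every mesh:
\begin{equation}\label{eq:S}
S(v):=\nabla V(q+v)^\top v=\int_\Omega\varrho\,\Phi(\nabla v).
\end{equation}

\begin{lemma}\label{lem:psi}
For all sufficiently large even $n$:
\begin{enumerate}
\item $\Psi\ge0$, with equality exactly on $\SO(d)$.
\item $c\,\Psi(I+G)\le|G|^2+|G|^n\le C\,\D(G)$.
\item The polynomial $\Phi$ has no terms of degree below two, and its quadratic part is at least $2|\sym G|^2$.
\item At every critical point of $\Psi$ outside $\SO(d)$, the Hessian has a negative eigenvalue.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $\sigma_i$ be the singular values of $F$. Since $\det F\le\frac1d\sum_i\sigma_i^d$, we have $\Psi\ge\sum_i\psi(\sigma_i)$, where $\psi(1)=0$ and $\psi'(s)=3s^{n-1}-s-2s^{d-1}$. This derivative is negative on $(0,1)$ and positive on $(1,\infty)$. So $\Psi\ge0$, with equality exactly when all $\sigma_i=1$ and $\det F=1$.

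2) The polynomial $\Psi(I+G)$ has degree $n$ and vanishes to second order at $G=0$, which gives the first bound. For the second, $|G|$ is bounded if $\sigma=\max_i\sigma_i\le2$, and $\D\ge\sigma^n/4$ otherwise.

3) With $E=\sym G$, expansion gives $P(I+G)=(3n-2)E-2(\tr E)I+O(|G|^2)$. The quadratic part of $\Phi$ is therefore at least $(3n-2-2d)|E|^2\ge2|E|^2$.

4) As $\Psi$ is invariant under rotations on both sides, we may take $F=\mathrm{diag}(t_1,\dots,t_d)$ with real $t_i$. Criticality gives $3t_i^n-t_i^2=2\det F$ for all $i$, and hence $\det F\ge-\frac12$. Suppose that the Hessian is positive semidefinite. Then $\partial^2\Psi/\partial t_i^2=3(n-1)t_i^{n-2}-1\ge0$, so $|\det F|\ge(3n)^{-d/(n-2)}>\frac12$ for large $n$. Thus $\det F>0$. The function $3t^n-t^2$ is strictly increasing in $|t|$ where it is positive, so the $|t_i|$ have a common value $t>0$. Then $3t^n=t^2+2t^d$ forces $t=1$, and $F\in\SO(d)$.
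\end{proof}

\subsection{Further Discussions}
The energy \eqref{eq:psi} is of Ogden type \cite{ogden}. For large $n$ it resembles a pressurized fabric: it resists stretching strongly, while its resistance to compression saturates. Writing an energy as a convex term minus a multiple of the determinant is a known device under Dirichlet conditions, where the determinant has a fixed integral \cite{conti}. At a free boundary that integral is not fixed. The asymmetry between tension and compression is what lets us control it.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Properties of Convergence}
By \eqref{eq:S}, an inequality for $\int\varrho\,\Phi(\nabla v)$ on $W^{1,\infty}$ applies to all meshes at once. The following one is proved in Appendices~\ref{app:alg}--\ref{app:garding}.

\begin{lemma}[G{\aa}rding inequality up to a free boundary]\label{lem:garding}
There are $\eta(d)>0$ and $n_0(d)$ with the following property. For every even $n\ge n_0$ and every nearly flat set $U$, there is a constant $C_U$ such that
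\begin{equation}\label{eq:garding}
\int_U\Phi(\nabla v)\ge\frac18\int_U\D(\nabla v)-C_U\int_U|v|^2
\qquad\forall v\in W^{1,\infty}(U;\R^d).
\end{equation}
\end{lemma}

This is a quasimonotonicity estimate at the identity, in the sense of \cite{zhang}, but for fields that need not vanish on the boundary. Some remainder is unavoidable, because the left side vanishes when $q+v$ is a rotation. Next we make the remainder small for fields that are small in $L^2$. The argument separates a regular part from a concentrating part, as in \cite{grabovsky}.

\begin{lemma}\label{lem:small}
Under Assumption~\ref{ass:flat}, for each $\epsilon>0$ there is $\delta'>0$ such that every $v\in W^{1,\infty}(\Omega;\R^d)$ with $\|v\|\le\delta'$ satisfies
\[
\int_\Omega\Phi(\nabla v)\ge\tfrac1{16}\|\sym\nabla v\|^2-\epsilon\|v\|^2 .
\]
\end{lemma}
\begin{proof}
Let $f(G)=\Phi(G)-\frac1{16}|\sym G|^2$. By \eqref{eq:garding},
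\begin{equation}\label{eq:f}
\int_\Omega f(\nabla v)\ge\frac1{16}\int_\Omega\D(\nabla v)-C_\Omega\|v\|^2 .
\end{equation}
By Lemma~\ref{lem:psi}, $f=Q+r$, where $Q\ge0$ is a quadratic form and $r$ has only terms of degrees $3$ to $n$.

If the claim fails, there are $v_k$ with $0<a_k=\|v_k\|\to0$ and $\int f(\nabla v_k)<-\epsilon a_k^2$. Then \eqref{eq:f} and Lemma~\ref{lem:psi} give $\int(|\nabla v_k|^2+|\nabla v_k|^n)\le Ca_k^2$. By Rellich's theorem, a subsequence of $z_k=v_k/a_k$ converges to some $z$, weakly in $H^1$ and strongly in $L^2$.

Fix $\zeta\in C^\infty(\overline\Omega;\R^d)$. The mean value theorem gives
\[
\int|r(\nabla v_k)-r(\nabla v_k-a_k\nabla\zeta)|
\le C_\zeta a_k\int(|\nabla v_k|^2+|\nabla v_k|^n+a_k^2)=O(a_k^3).
\]
Applying \eqref{eq:f} to $v_k-a_k\zeta$ and dividing by $a_k^2$, we obtain
\[
-\epsilon\ge-C_\Omega\|z_k-\zeta\|^2+\int\big[Q(\nabla z_k)-Q(\nabla z_k-\nabla\zeta)\big]-O(a_k).
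\]
The bracket is affine in $\nabla z_k$, so we may pass to the limit in $k$. Letting then $\zeta\to z$ in $H^1$ gives $-\epsilon\ge\int Q(\nabla z)\ge0$, a contradiction.
\end{proof}

\begin{theorem}[Volume weights]\label{thm:main}
Let Assumption~\ref{ass:flat} hold and let $\varrho=1$. There are $\delta,\lambda>0$, depending only on $\Omega$ and $n$, such that the following holds on every mesh of $\Omega$. If $\Delta(p(0))<\delta$, the solution of \eqref{eq:law} converges to a point of $\M$, and for all $t\ge0$,
\[
\Delta(p(t))\le\exp(-\lambda t)\,\Delta(p(0)),\qquad
\frac{d}{dt}V(p(t))\le-\lambda V(p(t)).
\]
\end{theorem}
\begin{proof}
Along any solution $\dot V=-\|\dot p\|_m^2$. Since $V\ge0$, solutions exist for all $t\ge0$.

Consider a configuration $p$. Both $V$ and $\Delta$ are invariant under rigid motions, so we may assume that $q$ is a nearest point of $\M$. Then $v=p-q$ satisfies $\|v\|_m=\Delta$ and is $m$-orthogonal to every field $z(x)=Wx+b$ with $W$ skew.

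Korn's inequality on the connected Lipschitz domain $\Omega$ provides such a field with $\|v-z\|_{H^1}\le C\|\sym\nabla v\|$. An affine field equals its own interpolant on any mesh. So \eqref{eq:norms} gives
\[
\Delta^2\le\|v-z\|_m^2\le C_1\|\sym\nabla v\|^2,\qquad\|v\|^2\le(d+1)\Delta^2 .
\]
Apply Lemma~\ref{lem:small} with $\epsilon=1/(32(d+1)C_1)$, and set $\delta=\delta'/\sqrt{d+1}$ and $\lambda_1=1/(32C_1)$. For $\Delta<\delta$ we get $S(v)\ge\lambda_1\Delta^2$. By \eqref{eq:garding}, this implies $\int\D(\nabla v)\le8S(v)+C\Delta^2\le CS(v)$. With Lemma~\ref{lem:psi}, we have shown
\begin{equation}\label{eq:two}
S(v)\ge\lambda_1\|v\|_m^2,\qquad S(v)\ge cV(p).
\end{equation}

Comparison with the fixed point $q\in\M$ shows that the upper right derivative of $\Delta^2/2$ along \eqref{eq:law} is at most $-S(v)\le-\lambda_1\Delta^2$. Hence $\{\Delta<\delta\}$ is forward invariant, and the first estimate follows. The Cauchy--Schwarz inequality gives $S(v)\le\|\dot p\|_m\|v\|_m$. So \eqref{eq:two} yields
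\begin{equation}\label{eq:PL}
-\dot V=\|\dot p\|_m^2\ge\lambda_1S(v)\ge\lambda V,\qquad\lambda=\lambda_1\min(1,c).
\end{equation}
Finally, \eqref{eq:PL} gives $-\frac d{dt}\sqrt V\ge\frac12\sqrt\lambda\,\|\dot p\|_m$ while $V>0$. The trajectory has finite length, and its limit lies in $\M$.
\end{proof}

\begin{remark}
The second estimate concerns the slope of $\log V$, the quantity examined in the simulations of \cite{cao}. For the energy \eqref{eq:psi}, this slope stays below one negative constant during the whole transient, however the reference positions are arranged within a given outline.
\end{remark}

\begin{remark}
Lemmas~\ref{lem:garding} and~\ref{lem:small} extend by density to $W^{1,n}$. Repeating the first part of the proof with the $L^2$ inner product gives a statement about the continuous body. Under Assumption~\ref{ass:flat}, a weak traction-free equilibrium of $\int_\Omega\Psi(\nabla y)$ in $W^{1,n}$ that is close enough in $L^2$ to a rigid motion is itself a rigid motion.
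\end{remark}

To reach global convergence, we move the remainder in \eqref{eq:garding} into a small ball. The argument is modeled on the chain-of-balls technique from unique continuation. Write $\HH=\D(\nabla v)+|v|^2$.

\begin{lemma}\label{lem:density}
Let $B_0\subset\Omega$ be an open ball. There is a bounded density $\varrho_1>0$ on $\Omega$ such that
\begin{equation}\label{eq:global}
\int_\Omega\varrho_1\Phi(\nabla v)\ge\frac1{32}\int_\Omega\varrho_1\HH-C\int_{B_0}|v|^2
\qquad\forall v\in W^{1,\infty}(\Omega;\R^d).
\end{equation}
Under Assumption~\ref{ass:flat}, one can take $\varrho_1\ge1$.
\end{lemma}
\begin{proof}
Let $U\subseteq\Omega$ be nearly flat and let $U'\subset U$ be compact. The Sobolev and H\"older inequalities give $\int_{U\setminus U'}|v|^2\le C|U\setminus U'|^\beta\int_U\HH$ for some $\beta>0$. If $|U\setminus U'|$ is small enough, \eqref{eq:garding} therefore implies
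\begin{equation}\label{eq:core}
\int_U\Phi(\nabla v)\ge\frac1{16}\int_U\HH-C\int_{U'}|v|^2 .
\end{equation}
Call such a $U'$ a \emph{core} of $U$. By scaling, these constants are uniform over balls whose radii lie in a compact subinterval of $(0,\infty)$. All such balls have concentric cores of one relative radius less than $1$.

Call $\omega$ \emph{good} if it is a finite positive combination of indicators of open subsets of $\Omega$ and satisfies \eqref{eq:global}, in place of $\varrho_1$, with some constant strictly larger than $\frac1{32}$. Sums of good functions are good, and $1_{B_0}$ is good by \eqref{eq:core}. Let $O$ be the union of the open sets $\{\omega>0\}$ over all good $\omega$.

Suppose that a core $U'$ of $U$ lies in $O$. By compactness, some good $\omega$ has a positive lower bound on $U'$. Then $M\omega+1_U$ is good for large $M$, because half of the excess over $\frac1{32}$ in the inequality for $M\omega$ absorbs the last term of \eqref{eq:core}. In particular, $U\subseteq O$.

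Let $x\in O$, and consider the largest open ball about $x$ in $O$. If its radius were less than $\dist(x,\partial\Omega)$, it would contain a core of a slightly larger concentric ball in $\Omega$, contradicting maximality. So its radius is $\dist(x,\partial\Omega)$. Hence $O$ is relatively closed in $\Omega$, and $O=\Omega$ by connectedness.

If $\Omega$ is nearly flat, take $U=\Omega$ and $\varrho_1=M\omega+1_\Omega$. In general, choose good functions $\omega_k$, with remainder constants $C_k$, whose positivity sets cover $\Omega$. Put $\varrho_1=\sum_ka_k\omega_k$, where $a_k>0$ and $\sum_ka_k(C_k+\sup\omega_k)<\infty$.
\end{proof}

\begin{theorem}[One density for all meshes]\label{thm:global}
Let $\Omega$ be any bounded connected open set and let $B_0\subset\Omega$ be an open ball. There are a bounded density $\varrho>0$ and constants $\lambda,V_*>0$, depending only on $\Omega$, $B_0$ and $n$, such that the following holds on every mesh of $\Omega$.
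\begin{enumerate}
\item Let the vertices of the elements meeting $B_0$ be leaders held at their reference positions, and let the other agents use \eqref{eq:law}. Then, from all initial positions of the followers,
\[
\|p(t)-q\|_m\le\exp(-\lambda t)\,\|p(0)-q\|_m .
\]
\item Let all agents use \eqref{eq:law}, and suppose that one element contains $B_0$. Then the solution converges to a point of $\M$ from Lebesgue almost every initial configuration, and $\dot V\le-\lambda V$ whenever $V<V_*$.
\end{enumerate}
Under Assumption~\ref{ass:flat}, one can take $\varrho\ge1$. Every weight is then within a mesh-independent factor of its volume weight.
\end{theorem}

The proof is given in Appendix~\ref{app:global}.

\subsection{Features of Implementation}
\subsubsection{Coordinate-free implementation}
An agent whose frame is rotated by $R\in\SO(d)$ measures $RF_e$ instead of $F_e$. Since $P(RF)=RP(F)$, it computes its input \eqref{eq:law} correctly in its own frame, as in \cite{cao}. The law is static and uses only the relative positions of neighbors. Without leaders, $\sum_im_ip_i$ is conserved.

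\subsubsection{Gains}
The only property of the masses used in the proofs is \eqref{eq:norms}. Changing each $m_i$ by a factor between $1/\kappa$ and $\kappa$ affects the constants only through $\kappa$. When the masses are comparable, this covers the equal gains of \cite{cao} after a change of time scale.

\subsubsection{Scaling with the team size}
Let $\E_h$ be the mesh obtained by cutting each cube of the lattice $h\mathbb Z^d$ into the $d!$ standard simplices and keeping those that meet $\Omega$. It has $N\asymp h^{-d}$ agents. Rescale the formation to unit spacing, so that the coefficients in \eqref{eq:law} are bounded independently of $N$. Theorem~\ref{thm:main} then tolerates root-mean-square errors of $cN^{1/d}$ spacings and gives the rate $cN^{-2/d}$. This is the order of the rate of linear displacement-based consensus on a lattice, which needs a compass.

\subsection{Connections with Existing Methods}
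\subsubsection{Distance-based control}
For edge-length laws, the region of attraction in the metric $\Delta$ shrinks with the spacing.

\begin{proposition}\label{prop:pleat}
Let $\varrho=1$. Any control law on $\E_h$ that vanishes whenever all mesh edges have their desired lengths has an equilibrium $p\notin\M$ with $\Delta(p)\le2h|\Omega|^{1/2}$.
\end{proposition}
\begin{proof}
Choose $a\in h\mathbb Z$ such that the slab $a<x_1<a+h$ meets $\Omega$. Replace $x_1$ by $x_1-2\min\{h,\max(x_1-a,0)\}$ and keep the other coordinates. This pleat is an isometry on every element and moves no agent by more than $2h$. It reverses the orientation of the elements in the slab, so it is not in $\M$.
\end{proof}

\subsubsection{Homogeneous element energies}
Theorem~\ref{thm:main} cannot be made almost global for all smooth outlines. The obstruction is a homotopy class, as in the multiple equilibria of an elastic annulus \cite{post}. Let $\Omega_L$ be the open $2\sqrt d$-neighborhood of the circle of radius $L$ about the origin in the $(x_1,x_2)$-plane.

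\begin{proposition}\label{prop:ring}
Replace $\Psi$ by any continuous $\widetilde\Psi\ge0$ that vanishes exactly on $\SO(d)$ and is $O(\dist^2(F,\SO(d)))$ near $\SO(d)$. There is $c_*>0$ such that the following holds for large $L$ on the mesh $\E_1$ of $\Omega_L$, whenever $\sup\varrho\le c_*L\inf\varrho$. From a nonempty open set of configurations, no continuous path with nonincreasing $V$ converges to $\M$.
\end{proposition}
\begin{proof}
In cylindrical coordinates, interpolate the map $(r,\vartheta,x'')\mapsto(r-L/2,2\vartheta,x'')$. Each $F_e$ is within $O(1/L)$ of the rotation by the polar angle of any point of $e$. There are $O(L)$ elements. Hence $V\le C\sup\varrho/L\le Cc_*\inf\varrho$ at this configuration and nearby.

Choose a closed chain of elements inside $\Omega_L$ that follows the circle once, with consecutive elements sharing a facet. Their weights are at least $\inf\varrho/d!$. Fix a small $\epsilon>0$. The function $\widetilde\Psi$ has a positive minimum on $\{\dist(F,\SO(d))=\epsilon\}$. So for small $c_*$, every $F_e$ in the chain stays within $\epsilon$ of $\SO(d)$ along any path with nonincreasing $V$.

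Consecutive matrices $F_e$ agree on a hyperplane, and a rotation is a Lipschitz function of its restriction to a hyperplane. They are therefore $O(\epsilon)$ apart, and the closed polygon through them stays in $\{\det F>0\}$. Its homotopy class there is constant along the path. Initially it is the class of one full turn, which is nontrivial for every $d\ge2$. Near $\M$ it is trivial.
\end{proof}

Proposition~\ref{prop:ring} applies to \eqref{eq:psi} and to the rotation-invariant energy $\dist^2(F,\SO(d))$ of \cite{cao}.

\section{Conclusions and Future Work}\label{sec:concl}
For the energy \eqref{eq:psi} and a nearly flat outline, the tolerated position error and the convergence rate have positive lower bounds that depend on the outline and not on the mesh. One bounded stiffness density extends this to global convergence when leaders cover a fixed ball, and to almost global convergence when one element contains that ball.

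We have not computed $n_0$ or $\eta$, and $\delta$ comes from a compactness argument. The inputs are unbounded polynomials, and collisions are not considered. Three questions remain open: whether Theorem~\ref{thm:main} holds for the energy $\dist^2(F,\SO(d))$ of \cite{cao}, whether it holds for outlines with sharp corners, and whether the large element in the second part of Theorem~\ref{thm:global} can be dispensed with.

\section{Appendix}
In Appendices~\ref{app:alg}--\ref{app:garding}, the constants $C$ and $C_0$ depend only on $d$. In particular, they do not depend on $n$.

\subsection{A Pointwise Inequality}\label{app:alg}
We first show that the only harmful term in $\Phi$ is a multiple of $s_2$, and that the linear strain is compressive up to an error that is small relative to $\D$.

\begin{lemma}\label{lem:alg}
There is $C_0>0$ such that, for all sufficiently large even $n$ and all $G$,
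\begin{equation}\label{eq:point}
\Phi(G)\ge\tfrac14\D(G)-C_0\,s_2(G).
\end{equation}
Moreover, there are symmetric matrices $\tau$ and $\mu$, Borel functions of $G$, with
\begin{equation}\label{eq:split}
\sym G=\tau-\mu,\qquad0\preceq\mu\preceq5I,\qquad\tr\mu\le2\D,\qquad|\tau|^2\le C\D/n .
\end{equation}
\end{lemma}
\begin{proof}
Let $F=I+G=\sum_i\sigma_ia_ib_i^\top$ be a singular value decomposition. Put $\gamma_i=1-a_i^\top b_i\ge0$ and $T_i=(\sigma_i^{n-1}-1)(\sigma_i-1)\ge(\sigma_i-1)^2$. Then $|G|^2=\sum_i[(\sigma_i-1)^2+2\gamma_i\sigma_i]$, and
\[
\big\langle F(F^\top F)^{n/2-1}-I,\,G\big\rangle
=\sum_i\big[T_i+\gamma_i(\sigma_i^{n-1}+\sigma_i)\big]\ge\tfrac12\D .
\]
Differentiating $\det(I+tG)$ at $t=1$ gives $\langle\cof F,G\rangle=\tr G+\Lambda(G)$, where $\Lambda=\sum_{k=2}^dk\,s_k$. Also $\langle F,G\rangle=\tr G+|G|^2$. The terms $\tr G$ cancel in $\Phi$, so
\begin{equation}\label{eq:lam}
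\Phi(G)\ge\tfrac32\D-|G|^2-2\Lambda(G)\ge\tfrac12\D-2\Lambda(G).
\end{equation}

\emph{Case 1: all $\sigma_i\le2$.} We have $2\sym G=F^\top F-I-G^\top G$. Set
\[
\tau=\frac12\sum_{\sigma_i\ge1-1/n}(\sigma_i^2-1)b_ib_i^\top,\qquad
\mu=\frac12G^\top G+\frac12\sum_{\sigma_i<1-1/n}(1-\sigma_i^2)b_ib_i^\top .
\]
The operator norm of $G$ is at most $3$, so $0\preceq\mu\preceq5I$. Recall that $\frac13\le(1-1/n)^{n-1}\le\frac12$. For the indices in $\tau$, this gives $T_i\ge\frac{n-1}3(\sigma_i-1)^2$. For the others, it gives $T_i\ge\frac12(1-\sigma_i)$. These bounds prove \eqref{eq:split}.

Let $G_0=G-\tau=W-\mu$, where $W$ is skew. Let $\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $\mu$. Then
\[
s_2(G_0)=\tfrac12|W|^2+\sum_{i<j}\mu_i\mu_j\ge\tfrac12|W|^2+\sum_{j\ge2}\mu_j^2 .
\]
Put $G_1=-\mu_1\xi\xi^\top$, where $\xi$ is a unit eigenvector for $\mu_1$. It follows that $|G_0-G_1|^2\le2s_2(G_0)$. Since $G_1$ has rank at most one, $\Lambda(G_1)=0$.

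The matrices $G$, $G_0$ and $G_1$ have norm at most $C\min(1,\sqrt\D)$. The polynomials $\Lambda$ and $s_2$ vanish to second order at $0$. Hence the mean value theorem gives
\[
|\Lambda(G)|\le C\sqrt\D\,\big(\sqrt{s_2(G_0)}+|\tau|\big),\qquad
|s_2(G)-s_2(G_0)|\le C\sqrt\D\,|\tau| .
\]
By Young's inequality and \eqref{eq:split}, there is $C_0$ with
\[
2|\Lambda(G)|\le\tfrac18\D+C_0s_2(G)+C\D/\sqrt n .
\]
For large $n$, this and \eqref{eq:lam} give \eqref{eq:point}.

\emph{Case 2: $\sigma=\max_i\sigma_i>2$.} Take $\mu=0$ and $\tau=\sym G$. Since $\D\ge\sigma^n/4$,
\[
|G|^2+|\Lambda(G)|+|s_2(G)|\le C\sigma^d\le C2^{-n}\D .
\]
Both claims follow for large $n$.
\end{proof}

\subsection{A Half-Space Estimate}\label{app:half}
The integral of $s_2(\nabla z)$ depends only on the boundary values of $z$. We show that bounded compression contributes little to it at a flat boundary. The reason is that tangential compression in a thin boundary layer forces much more strain in a thicker layer.

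\begin{lemma}\label{lem:half}
For each $\epsilon>0$ there is $K=K(d,\epsilon)$ with the following property. Let $z:\{x_d\ge0\}\to\R^d$ be Lipschitz with bounded support. Suppose that $\sym\nabla z=\tau-\mu$, with $\tau\in L^2$, $\mu\in L^1$ and $0\preceq\mu\preceq5I$. Then
\[
\Big|\int s_2(\nabla z)\Big|\le\epsilon\int(|\nabla z|^2+\tr\mu)+K\int|\tau|^2 .
\]
\end{lemma}
\begin{proof}
We have $s_2(\nabla z)=\sum_{i<j}(\partial_iz_i\,\partial_jz_j-\partial_jz_i\,\partial_iz_j)$. The terms with $j<d$ integrate to zero. On almost every $(x_i,x_d)$ half-plane, the pair $(z_i,z_d)$ satisfies the hypotheses with the corresponding principal submatrices of $\tau$ and $\mu$. By Fubini's theorem, it suffices to treat $d=2$.

Write $z=(a,b)$, with coordinates $(x,y)$, $y>0$. For a function $g$, put
\[
[g]^2=\int_0^\infty\!\!\int_\R\frac{|g(x+\ell,0)-g(x,0)|^2}{\ell^2}\,dx\,d\ell,\qquad
\A g(x,\ell)=\frac1{\ell^2}\int_0^\ell\!\!\int_{x-\ell}^{x+\ell}g .
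\]
Hardy's inequality states that $g\mapsto\ell^{-1}\int_0^\ell g$ is bounded on $L^r(0,\infty)$ for $r>1$. Together with Minkowski's inequality in $x$, it shows that $\A$ is bounded on $L^{3/2}$ and on $L^2$ of the half-plane.

\emph{Step 1: reduction to the tangential trace.} The quantity $[g]$ is the $H^{1/2}$ seminorm of the trace of $g$. Integration by parts, Plancherel's theorem and the trace inequality $[b]\le C\|\nabla b\|$ give
\begin{equation}\label{eq:h1}
\Big|\int\det\nabla z\Big|=\Big|\int_\R a(x,0)\,\partial_xb(x,0)\,dx\Big|\le C[a][b]\le C[a]\,\|\nabla z\| .
\end{equation}

\emph{Step 2: reduction to tangential compression.} Fix $0<\theta\le\frac12$. Join $(x,0)$ to $(x+\ell,0)$ by two vertical segments and a horizontal segment at height $y$. Averaging over $0<y<\theta\ell$ gives
\[
\frac{|a(x+\ell,0)-a(x,0)|}{\ell}\le\frac1\theta\A|a_x|(x,\ell)
+\frac1\ell\int_0^{\theta\ell}\big(|a_y(x,y)|+|a_y(x+\ell,y)|\big)\,dy .
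\]
Hardy's inequality gives $\int_0^\infty\ell^{-2}(\int_0^{\theta\ell}g)^2d\ell\le4\theta\int_0^\infty g^2$. Since $|a_x|\le\mu_{11}+|\tau|$, it follows that
\begin{equation}\label{eq:h2}
[a]^2\le C\theta\|\nabla z\|^2+C\theta^{-2}\big(\|\A\mu_{11}\|^2+\|\tau\|^2\big).
\end{equation}

\emph{Step 3: comparison of a thin strip with a thick box.} Fix $L\ge4$, $x_0\in\R$ and $\ell>0$. Put $H=L\ell$ and
\[
Y=\frac1{\ell^2}\int_0^\ell\!\!\int_{|x-x_0|<H/2}\mu_{11}.
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Let $\zeta(0)=\zeta'(0)=0$ and $\zeta''=1_{(0,\ell)}$. Define
\[
\varphi(x,y)=\zeta(y)\,\chi\Big(\frac{x-x_0}H\Big)\chi\Big(\frac yH\Big).
\]
This function is $C^{1,1}$, has bounded support, and has zero gradient on $y=0$. Hence the Jacobians of $(a,\varphi_y)$ and $(\varphi_x,b)$ have zero integral. Their sum gives
\[
\int\big[\varphi_{yy}a_x-\varphi_{xy}(a_y+b_x)+\varphi_{xx}b_y\big]=0,
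\]
an identity that involves only $\sym\nabla z=\tau-\mu$.

The support of $\varphi$ lies in the box $|x-x_0|<H$, $y<H$, where $|\zeta'|\le\ell$ and $|\zeta|\le\ell H$. So the three functions
\[
\varphi_{yy}-1_{\{y<\ell\}}\chi((x-x_0)/H),\qquad\varphi_{xy},\qquad\varphi_{xx}
\]
are bounded by $C/L$. Using $\mu_{11}\ge0$, we conclude that $\ell^2Y$ is at most the integral of $C|\mu|/L+C|\tau|$ over the box. That is,
\[
Y\le Y_1+Y_2,\qquad Y_1=CL\,\A|\mu|(x_0,H),\qquad Y_2=CL^2\A|\tau|(x_0,H).
\]

\emph{Step 4: summation over positions and scales.} On the interval $|x-x_0|<H/4$, the function $\A\mu_{11}(\cdot,\ell)$ is at most $\min(10,Y)$, and its integral is at most $2\ell Y$. Therefore
\[
\int_{|x-x_0|<H/4}\A\mu_{11}(x,\ell)^2\,dx\le20\,\ell\min(Y,Y^2)\le C\ell\,(Y_1^{3/2}+Y_2^2).
\]
The last step uses $\min(Y,Y^2)\le Y^{3/2}$ if $Y_1\ge Y_2$, and $\min(Y,Y^2)\le Y^2$ otherwise. Integrate over $x_0$, divide by $H/2$, and integrate over $\ell=H/L$. Each of the last two operations contributes a factor $1/L$. By the boundedness of $\A$,
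\begin{equation}\label{eq:h3}
\|\A\mu_{11}\|^2\le CL^{-2}\Big(L^{3/2}\int|\mu|^{3/2}+L^4\|\tau\|^2\Big)
\le CL^{-1/2}\int\tr\mu+CL^2\|\tau\|^2 .
\end{equation}

Take $L=\theta^{-6}$. Then \eqref{eq:h2} and \eqref{eq:h3} give
\[
[a]^2\le C\theta\int(|\nabla z|^2+\tr\mu)+C\theta^{-14}\|\tau\|^2 .
\]
Inserting this in \eqref{eq:h1}, choosing $\theta$ small and applying Young's inequality proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:garding}}\label{app:garding}
Let $\eta\le1$. From a fine cubic grid, choose smooth functions $0\le\chi_j\le1$, supported in cubes, with $\sum_j\chi_j^2=1$ and at most $2^d$ of them nonzero at any point. The grid can be chosen so that every cube meeting $\partial U$ lies in one boundary chart.

Put $z_j=\chi_jv$, so that $\nabla z_j=\chi_j\nabla v+v\nabla\chi_j^\top$. The quadratic form $s_2$ vanishes on matrices of rank one, and $\sum_j\chi_j\nabla\chi_j=0$. Hence
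\[
\sum_js_2(\nabla z_j)=s_2(\nabla v),\qquad\sum_j|\nabla z_j|^2\le|\nabla v|^2+C_U|v|^2 .
\]
If the $j$th cube does not meet $\partial U$, then $\int_Us_2(\nabla z_j)=0$.

Otherwise, rotate the coordinates and the components of $v$ together so that $U$ is locally $\{x_d>f(x')\}$, with $f$ an $\eta$-Lipschitz function. This conjugates $\nabla v$ by a rotation, and so preserves $s_2$ and the bounds \eqref{eq:split}. Extend $z_j$ by zero to the region above the graph, and set $\tilde z_j(x)=z_j(x',x_d+f(x'))$ on the half-space.

This change of variables preserves volume. At corresponding points, $|\nabla\tilde z_j-\nabla z_j|\le\eta|\nabla z_j|$. Consequently $|s_2(\nabla\tilde z_j)-s_2(\nabla z_j)|\le C\eta|\nabla z_j|^2$. With $\tau$ and $\mu$ from Lemma~\ref{lem:alg}, evaluated at $\nabla v$, we also have
\[
\sym\nabla\tilde z_j=\tilde\tau_j-\chi_j\mu,\qquad
|\tilde\tau_j|\le\chi_j|\tau|+|\nabla\chi_j||v|+\eta|\nabla z_j| .
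\]
Apply Lemma~\ref{lem:half} to each $\tilde z_j$, sum over $j$, and use \eqref{eq:split}. This gives
\[
\int_Us_2(\nabla v)\le C\Big(\epsilon+\eta+K\eta^2+\frac Kn\Big)\int_U\D(\nabla v)+C_{U,\epsilon}\int_U|v|^2 .
\]
Choose first $\epsilon$, and then $\eta$ and $n_0$, so that the first coefficient is at most $1/(8C_0)$ for $n\ge n_0$. These choices depend only on $d$. Integrating \eqref{eq:point} now yields \eqref{eq:garding}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
Take $\varrho_1$ from Lemma~\ref{lem:density} and set $\varrho=\varrho_1+\nu1_{B_0}/|B_0|$. The number $\nu\ge1$ is chosen below, independently of the mesh. The constants $C$ in this proof do not depend on $\nu$.

\subsubsection{With leaders}
The field $v=p-q$ vanishes on $B_0$. By \eqref{eq:S}, \eqref{eq:global} and \eqref{eq:norms},
\[
\frac d{dt}\frac12\|v\|_m^2=-S(v)\le-\frac1{32}\int_\Omega\varrho\,\HH\le-\lambda\|v\|_m^2 .
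\]

\subsubsection{Without leaders}
Let $F_o$ be the deformation gradient of the element containing $B_0$. Then
\[
V(p)=\nu\Psi(F_o)+\int_\Omega\varrho_1\Psi(\nabla p).
\]
By Lemma~\ref{lem:psi}, there is $\delta_0\in(0,1)$ such that $\Phi(G)\ge|G|^2$ for all symmetric $G$ with $|G|\le\delta_0$.

\emph{Configurations with $\dist(F_o,\SO(d))\le\delta_0$.} After a rigid motion, $I$ is a nearest rotation to $F_o$, and $v=p-q$ vanishes at the center of $B_0$. Then $G_o=F_o-I$ is symmetric, and $\HH\le C|G_o|^2$ on $B_0$. For large $\nu$, \eqref{eq:global} gives
\[
S(v)\ge\frac1{32}\int\varrho_1\HH+(\nu-C)|G_o|^2\ge c\int\varrho\,\HH .
\]
By \eqref{eq:norms} and Lemma~\ref{lem:psi}, the inequalities \eqref{eq:two}, and hence \eqref{eq:PL}, hold with new constants. In particular, every critical point of this kind lies in $\M$. This case includes all configurations with
\[
V<V_*:=\nu\min\{\Psi(F)\mid\dist(F,\SO(d))\ge\delta_0\}.
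\]

\emph{Critical points with $\dist(F_o,\SO(d))>\delta_0$.} We have $\langle P(F),F\rangle\ge c|F|^n-C$. So the identity $\nabla V(p)^\top p=0$ gives
\[
\nu|F_o|^n+\int\varrho_1(1+|\nabla p|)^n\le C\nu .
\]
Thus $F_o$ lies in a compact set that is disjoint from $\SO(d)$ and independent of $\nu$. By Lemma~\ref{lem:psi}, there is $\kappa>0$ such that at each point of this set either $|P|\ge\kappa$ or $\nabla^2\Psi$ has an eigenvalue at most $-\kappa$. By H\"older's inequality,
\[
\int\varrho_1\big(|P(\nabla p)|+|\nabla^2\Psi(\nabla p)|\big)\le C\nu^{1-1/n}<\kappa\nu
\]
for large $\nu$.

The variation $p_i\mapsto p_i+tXq_i$ adds $tX$ to every $F_e$. The first derivative of $V$ along it vanishes for all $X$, so $|P(F_o)|<\kappa$. Hence there is $X$ with $|X|=1$ and $\nabla^2\Psi(F_o)[X,X]\le-\kappa$. The second derivative of $V$ along this variation is negative. We have shown that the Hessian of $V$ has a negative eigenvalue at every critical point outside $\M$.

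\emph{Convergence.} Along a solution, $V$ is bounded, and so are all $F_e$. The mesh is connected and $\sum_im_ip_i$ is constant, so the solution is bounded. In the variables $\sqrt{m_i}\,p_i$, the law \eqref{eq:law} is the gradient flow of a polynomial. By {\L}ojasiewicz's theorem \cite{loj}, each bounded solution of such a flow converges to a single critical point.

By the center-stable manifold theorem \cite{shub}, each critical point with a negative Hessian eigenvalue has a neighborhood in which the points whose forward orbits never leave it form a null set. Countably many of these neighborhoods cover the critical points outside $\M$. A solution converging to such a point lies in one of these null sets at some integer time. The time-$k$ maps of the flow are local diffeomorphisms, so the corresponding initial configurations form a null set. \hfill$\square$

\end{document}
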